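\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{assumption}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\risk}{\mathscr{L}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\spn}{span}
\allowdisplaybreaks

\title{An Exact Criterion for Dimension-Free Global Convergence\\ of Multilayer Neural Networks in the Mean Field Regime}
\author{Claude}
\date{Autonomous unpublished manuscript}

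\begin{document}
\maketitle

\begin{abstract}
Pham and Nguyen proved global convergence for mean field networks of any depth under two strong hypotheses: the weights converge, and the first layer has full support at initialization. We remove both for data whose label depends on a finitely supported latent variable hidden in $d$ dimensions. The network is fully connected and has any depth $L\ge3$, and all its layers are trained simultaneously by minibatch SGD with one constant step size. We determine the risk that it reaches, for every target: it is the risk of the best predictor on an explicit subspace. To approach this value, $O(d)$ samples suffice, with widths and a number of steps that do not depend on $d$. No bounded number of steps does better.

This gives a necessary and sufficient condition for global convergence. For sparse functions on the hypercube with generic coefficients, it is the merged-staircase property, whose sufficiency was previously established through layer-wise training. The proof shows that diversity in the upper layers creates diversity in the first layer during training.
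\end{abstract}

\section{Introduction}

In the mean field (MF) regime, the training of a wide neural network has a nonlinear limit in which the features evolve. This limit was constructed for two layers in \cite{MMN18,CB18} and for multilayer networks in \cite{NP23}, among other works. Pham and Nguyen \cite{PN20} proved that it reaches a global optimum at any depth, provided that the initialization is \emph{bidirectionally diverse} and that the weights converge in a suitable sense. Hypotheses of the second kind are common \cite{CB18,NP23,CYZG25,PPP26}. The multilayer guarantee of \cite{CVB22} needs none, but it concerns the training loss and keeps the lower layers fixed.

These results also leave open whether the network can \emph{find} its features. They use the full support of the first layer in $\R^d$. Under an isotropic initialization, only an exponentially small fraction of the neurons has a correlation of order one with a given direction. Full support thus gives no information at widths that are moderate compared with $e^d$.

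Abbe, Boix-Adser\`a and Misiakiewicz \cite{ABM22} asked for a necessary and sufficient condition for standard SGD to learn a function of a few unknown coordinates. For two-layer MF networks and $O(d)$ samples, they proved that the \emph{merged-staircase property} is necessary. They proved it sufficient for generic coefficients when the layers are trained one after the other, and they showed that genericity cannot be dropped. Extensions to higher leaps, Gaussian data, other losses and deep hierarchies \cite{ABM23,DKLPS24,CG24,JMS24,Dan26} also train the layers in stages. Simultaneous training has been analyzed for particular targets, such as XOR \cite{Gla24}.

We address both questions for networks with at least three layers. We keep the upper-layer initialization of \cite{PN20}, start the first layer near zero, and train all layers together in the discrete regime of \cite{ABM22}, where batches have size of order $d$ and the step size does not depend on $d$. To each target we attach a subspace $S_*$, computed by linear algebra. We prove that the first layer acquires full support in exactly $S_*$, and that the network reaches the risk of the best predictor on $S_*$. Nothing is assumed about the trajectory, and no target is excluded. To our knowledge, this is the first exact criterion of this kind for simultaneous training. When the criterion holds, the labels are noiseless and the activation has flat tails, a network whose widths depend on neither $d$ nor $\epsilon$ reaches error $\epsilon$ from $O(d\log(1/\epsilon)+1/\epsilon)$ samples. In comparison, any fixed feature map needs $\Omega(d^k)$ samples for a sparse target of degree $k$ \cite{ABM22}.

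The main new point is a use of \emph{backward} diversity, which in \cite{PN20} serves only to preserve forward diversity. We show that the outgoing weights of a first-layer neuron can steer it to any point of $S_*$. Several other ingredients have precedents. The dimension-free limit is from \cite{ABM22}, and $S_*$ is an analogue of the subspace conditioning of \cite{DKLPS24}. Test neurons and topological arguments for the preservation of support come from \cite{PN20,NP23}. An induction showing that forward and backward signals are nondegenerate across time appears, for another parametrization, in \cite{CYZG25}. The near immobility of saturated sigmoidal units is exploited in \cite{BKLW24}, and our last step is the regret inequality for online least squares \cite{CLW96}.

The scope has limits. The initialization is correlated, as in \cite{PN20}, and the argument does not cover two layers. Our constants are not explicit and may be very large. They are not uniform as the step size vanishes, so we make no claim about the continuous-time limit.

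\paragraph*{Organization.}
Section \ref{sec:setup} defines the network and its MF limit. Section \ref{sec:main} states and proves the main result, Theorem \ref{thm:main}. Section \ref{sec:finite} derives upper and lower bounds at finite width and finite sample size.

\paragraph*{Notations.}
We write $|\cdot|$ and $\ip{\cdot}{\cdot}$ for the norm and the inner product of any Hilbert space. For vectors indexed by the neurons of a finite layer, they refer to the uniform probability on that layer. The letter $K$ stands for a constant whose value may vary. It never depends on $d$, the widths or the batch sizes. We put $[n]=\{1,\dots,n\}$ and $\bar z=(1,z)$.

\section{Multilayer neural networks and the mean field limit}\label{sec:setup}

\subsection{Multilayer neural network}

Fix the law of a pair $(Z,Y)\in\R^p\times\R$, where $Y$ is bounded and $Z$ is centered with finite support $\cZ$. Let $h(z)=\E[Y\mid Z=z]$. In dimension $d\ge p$, the input is
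\[
X=(1,\,O(Z,\Xi))\in\R^{1+d}.
\]
Here $O$ is an unknown orthogonal matrix, and $\Xi\in\R^{d-p}$ is independent of $(Z,Y)$ and satisfies $\E e^{\ip{u}{\Xi}}\le e^{|u|^2/2}$ for all $u$. The main example is a uniform point of $\{\pm1\}^d$ whose label depends on $p$ unknown coordinates. The algorithm below is rotation equivariant, so we take $O=I$ from now on.

The network has widths $n_1,\dots,n_{L-1}$ and $n_L=1$, an activation $\varphi$, and a fixed output offset $\vartheta\in\R$. Its weights $\mathbf W(t)$ at step $t$ are $\mathbf w_1(t,j_1)\in\R^{1+d}$ and $\mathbf w_i(t,j_{i-1},j_i)\in\R$. The forward pass is
\begin{gather*}
\mathbf H_1^t(x,j_1)=\ip{\mathbf w_1(t,j_1)}{x},\qquad
\mathbf H_i^t(x,j_i)=\frac1{n_{i-1}}\sum_{j_{i-1}}\mathbf w_i(t,j_{i-1},j_i)\,\mathbf F_{i-1}^t(x,j_{i-1}),\\
\mathbf F_i^t=\varphi(\mathbf H_i^t),\qquad \hat{\mathbf y}^t(x)=\vartheta+\mathbf H_L^t(x,1).
\end{gather*}
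The backward pass is $\mathbf G_L^t=1$ and
\[
\mathbf G_i^t(x,j_i)=\varphi'(\mathbf H_i^t(x,j_i))\,\frac1{n_{i+1}}\sum_{j_{i+1}}\mathbf w_{i+1}(t,j_i,j_{i+1})\,\mathbf G_{i+1}^t(x,j_{i+1}).
\]
Let $\hat\E_t$ be the average over a fresh batch of $B_t$ samples. SGD on the square loss, in the MF scaling and with step size $\eta$, reads
\begin{align*}
\mathbf w_1(t+1,j_1)&=\mathbf w_1(t,j_1)-\eta\,\hat\E_t\big[(\hat{\mathbf y}^t(x)-y)\,\mathbf G_1^t(x,j_1)\,x\big],\\
\mathbf w_i(t+1,j_{i-1},j_i)&=\mathbf w_i(t,j_{i-1},j_i)-\eta\,\hat\E_t\big[(\hat{\mathbf y}^t(x)-y)\,\mathbf G_i^t(x,j_i)\,\mathbf F_{i-1}^t(x,j_{i-1})\big].
\end{align*}

The initialization comes from a \emph{neuronal embedding} \cite{NP23}. This consists of probability spaces $(\Omega_i,P_i)$, $i\le L$, with $\Omega_L=\{1\}$, and of measurable functions $w_1^0:\Omega_1\to\R$ and $w_i^0:\Omega_{i-1}\times\Omega_i\to\R$. We draw $C_i(j)\sim P_i$ and $g_j\sim\mathcal N(0,I_d/d)$, all independently, and for a scale $\kappa\ge0$ we set
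\[
\mathbf w_1(0,j)=\big(w_1^0(C_1(j)),\,\kappa g_j\big),\qquad
\mathbf w_i(0,j',j)=w_i^0\big(C_{i-1}(j'),C_i(j)\big).
\]
Thus $w_1^0$ specifies only the biases of the first layer. The embedding does not depend on $d$ or $O$.

\subsection{Mean field limit}

As the widths grow while $\kappa$ and $d/B_t$ vanish, the variable $\Xi$ disappears from the dynamics (Lemma \ref{lem:coupling}). To describe the limit, put $\cH_0=\R^{1+p}$ and $\cH_i=L^2(P_i)$, so that $\cH_L=\R$. The weights $W(t)$ are functions $w_1(t,\cdot):\Omega_1\to\R^{1+p}$ and $w_i(t,\cdot,\cdot):\Omega_{i-1}\times\Omega_i\to\R$, initialized at $(w_1^0,0)$ and $w_i^0$.

A neuron $c\in\Omega_i$, $1\le i\le L-1$, has incoming and outgoing weights
\[
u^t(c)=w_i(t,\cdot,c)\in\cH_{i-1},\qquad v^t(c)=w_{i+1}(t,c,\cdot)\in\cH_{i+1},
\]
where $u^t(c)=w_1(t,c)$ if $i=1$. We also write $a^t=w_L(t,\cdot,1)\in\cH_{L-1}$. Starting from $F_0^t(z)=\bar z$ and $G_L^t(z)=1$, define $F_i^t(z),G_i^t(z)\in\cH_i$ by
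\begin{gather*}
H_i^t(z,c)=\ip{u^t(c)}{F_{i-1}^t(z)},\qquad F_i^t(z,c)=\varphi(H_i^t(z,c)),\\
G_i^t(z,c)=\varphi'(H_i^t(z,c))\,\ip{v^t(c)}{G_{i+1}^t(z)}.
\end{gather*}
The output is $\hat y^t(z)=\vartheta+\ip{a^t}{F_{L-1}^t(z)}$ and the residual is $r^t=\hat y^t-h$. The MF limit is the recursion
\begin{equation}\label{eq:MF}
w_i(t+1)=w_i(t)-\eta\,\E\big[r^t(Z)\,F_{i-1}^t(Z)\otimes G_i^t(Z)\big],\qquad i=1,\dots,L.
\end{equation}
At time zero the output is constant in $z$, and every feature has yet to be learned.

\section{Convergence to global optima}\label{sec:main}

\subsection{Main result: the limiting risk}

The risks of the MF limit and of the network are
\[
\risk(W(t))=\E(\hat y^t(Z)-Y)^2,\qquad \risk(\mathbf W(t))=\E_{X,Y}(\hat{\mathbf y}^t(X)-Y)^2 .
\]
For a subspace $S\subseteq\R^p$, let $\cA(S)$ be the partition of $\cZ$ into classes of points with the same orthogonal projection on $S$. Put
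\[
\Gamma(S)=\spn\big\{\E[Z\one_A(Z)],\ \E[YZ\one_A(Z)]:\ A\in\cA(S)\big\}.
\]
The map $\Gamma$ is monotone. Hence its iterates from $\{0\}$ increase, and they stabilize after at most $p$ steps at a subspace $S_*\subseteq\spn\cZ$, which we call the \emph{staircase subspace}. By construction,
\begin{equation}\label{eq:least}
\Gamma(S_*)=S_*,\qquad\text{and}\qquad \Gamma(S)\subseteq S\ \text{ implies }\ S_*\subseteq S.
\end{equation}
With $\Pi_*$ the orthogonal projection on $S_*$, define
\[
h_*(Z)=\E[Y\mid\Pi_*Z],\qquad \risk_*=\E(Y-h_*(Z))^2 .
\]

Let $\cU_1=\R\times\{0\}\subset\cH_0$, and let $\cU_i=\cH_{i-1}$ for $i\ge2$.

\begin{assumption}\label{as:1}
The activation and the embedding satisfy the following.
\begin{enumerate}
\item Regularity: $\varphi'$ is Lipschitz, $|\varphi'(\zeta)|\le Ke^{-|\zeta|/K}$, and the limits $\varphi_\pm=\varphi(\pm\infty)$ are different. Each $w_i^0$ has finite moments of all orders.
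\item Diversity: $\supp(u^0(C_i),v^0(C_i))=\cU_i\times\cH_{i+1}$ for $C_i\sim P_i$ and $1\le i\le L-1$.
\end{enumerate}
\end{assumption}

For $i\ge2$, the second item is the bidirectional diversity condition of \cite{PN20}. For $i=1$, it constrains only the bias and the outgoing weights. Under the first item, all variables of the MF limit have finite moments of all orders at each step. We write $M=\sup|\varphi|$.

Assumption \ref{as:1} suffices if $\varphi$ has flat tails, as smoothed versions of hard tanh and ReLU6 do. For activations such as $\tanh$ we use a quantitative form of diversity. In it, $\cU_1$ and $\cH_L$ are regarded as spaces of functions on a single atom of mass one.

\begin{assumption}\label{as:2}
The spaces $\Omega_i$ are countable, and for all $k\ge1$ and $\delta>0$ there is $K$ with the following property. Let $b\ge3$ and $1\le i\le L-1$. Let $u\in\cU_i$ and $v\in\cH_{i+1}$ be bounded by $b$, each supported on at most $k$ atoms of mass at least $1/b$. Then some $c\in\Omega_i$ satisfies
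\[
|(u^0(c),v^0(c))-(u,v)|\le\delta,\qquad P_i(c)\ge\exp(-K(\log b)^K).
\]
\end{assumption}

Section \ref{sec:examples} constructs one embedding, independent of the data, that satisfies both assumptions.

\begin{thm}\label{thm:main}
Let $L\ge3$ and $\tau=2p+1$, and suppose that Assumption \ref{as:1} holds. For all but finitely many $\vartheta\in\R$, there is $\eta_0\in(0,1/(2M^2)]$ such that the following holds for every $\eta\in(0,\eta_0]$. We have
\[
\supp\big(w_1(\tau,C_1)\big)=\R\times S_*,\qquad \risk(W(t))\ge\risk_*\quad\text{for all }t,
\]
and moreover:
\begin{itemize}
\item Case 1 (flat tails): If $\varphi'$ has compact support, then $\sum_{t\ge0}\big(\risk(W(t))-\risk_*\big)<\infty$. In particular $\risk(W(t))\to\risk_*$.
\item Case 2 (general sigmoid): If Assumption \ref{as:2} holds, then $\frac1T\sum_{t<T}\big(\risk(W(t))-\risk_*\big)\le T^{-1+o(1)}$ as $T\to\infty$.
\end{itemize}
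In both cases, $\inf_t\risk(W(t))$ equals the global optimum $\inf_{\tilde y}\E(\tilde y(X)-Y)^2$ if and only if $h=h_*$.
\end{thm}

An offset drawn from any continuous law is almost surely admissible.

On the hypercube the criterion takes a familiar form. Let $Z$ be uniform on $\{\pm1\}^p$ and write $h(z)=\sum_{U\subseteq[p]}\hat h(U)\prod_{j\in U}z_j$. Call $I\subseteq[p]$ \emph{closed} if no $U$ with $\hat h(U)\ne0$ has $|U\setminus I|=1$. Intersections of closed sets are closed, so there is a smallest closed set $I_*$. The merged-staircase property of \cite{ABM22} is equivalent to $\hat h(U)=0$ for all $U\not\subseteq I_*$.

\begin{cor}\label{cor:cube}
On the hypercube, $S_*\subseteq\R^{I_*}$. Suppose that no nontrivial combination of the nonzero Fourier coefficients with weights in $\{-1,0,1\}$ vanishes. Then $S_*=\R^{I_*}$, and the risk reached in Theorem \ref{thm:main} exceeds the global optimum by exactly $\sum_{U\not\subseteq I_*}\hat h(U)^2$.
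\end{cor}

Theorem \ref{thm:main} also decides the nongeneric cases. Consider the two merged staircases
\[
z_1+z_2+z_3+z_1z_2z_3,\qquad z_1+z_2+z_3+z_4+z_1z_2+z_3z_4 .
\]
Each is invariant under a transitive group of permutations, so $S_*$ is the line through $(1,\dots,1)$. The first is a function of $\sum_jz_j$ and is learned. The second is not a function of $\sum_jz_j$ and is not learned.

We now outline the proof. A first-layer neuron is driven by the inner products of its outgoing weights with the backward signals $G_2^t(z)$. If these signals are linearly independent, across time and across the inputs that the network already distinguishes, then backward diversity lets us prescribe the inner products freely. Such steered neurons make the next forward signals pairwise independent. Forward diversity in the upper layers then makes the next backward signals independent, and the argument repeats. After $\tau$ steps, the first layer fills $\R\times S_*$.

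Some neurons have then jumped far into saturation, where they stop moving, and saturated neurons in the upper layers relay their outputs. These learned features represent $h_*$ whatever the other neurons do afterwards. A regret bound for the last layer concludes, without any need for the other weights to converge.

\subsection{Proof of Theorem \ref{thm:main}}

\paragraph*{Step 1: Confinement.}
Define subspaces $S^t\subseteq\R^p$ by $S^0=\{0\}$ and
\begin{gather*}
\cA_t=\cA(S^t),\qquad m^t(A)=\E[r^t(Z)\bar Z\one_A(Z)],\qquad V_t=\spn\{m^t(A):A\in\cA_t\},\\
\R\times S^{t+1}=(\R\times S^t)+V_t .
\end{gather*}
If $w_1(t,\cdot)$ takes values in $\R\times S^t$, then $\hat y^t$, $F_i^t$ and $G_i^t$ ($i\ge1$) are constant on each class $A\in\cA_t$. We denote their values there by $\hat y^t(A)$, $F_i^t(A)$ and $G_i^t(A)$. In that case the increment of $w_1$ in \eqref{eq:MF} lies in $V_t$. By induction, $w_1(t,\cdot)$ takes values in $\R\times S^t$ for all $t$.

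The $\R^p$-component of $m^t(A)$ is
\begin{equation}\label{eq:component}
\hat y^t(A)\,\E[Z\one_A]-\E[YZ\one_A]\in\Gamma(S^t).
\end{equation}
By \eqref{eq:least} and induction, $S^t\subseteq S_*$. So $\hat y^t$ and $F_{L-1}^t$ are functions of $\Pi_*z$, and
\begin{equation}\label{eq:excess}
\risk(W(t))-\risk_*=\E(\hat y^t-h_*)^2\ge0 .
\end{equation}

\paragraph*{Step 2: Choice of the offset and the step size.}
We claim that for all but finitely many $\vartheta$ and all sufficiently small $\eta$,
\begin{equation}\label{eq:nondeg}
\E[r^t\one_A]\ne0,\qquad \E\big[r^t(Z)\ip{\bar Z}{\bar z}\big]\ne0,\qquad \hat y^{t+1}(z)\ne\hat y^t(z)
\end{equation}
for all $t\le2p$, all nonempty $A\subseteq\cZ$ and all $z\in\cZ$.

Equip the weights with the $L^2$ norm. By dominated convergence, $W\mapsto\hat y(z;W)$ has the Gateaux gradient $(F_{i-1}(z)\otimes G_i(z))_{i\le L}$, and this gradient is continuous in $W$. The map is therefore $C^1$. For fixed $t$, as $\eta\to0$, it follows that $r^t\to r^0$ and
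\[
\frac{\hat y^{t+1}(z)-\hat y^t(z)}{\eta}\to-\E\Big[r^0(Z)\Big(\ip{\bar Z}{\bar z}|G_1^0|^2+\sum_{i=2}^L|F_{i-1}^0|^2|G_i^0|^2\Big)\Big].
\]
Here $F_i^0$ and $G_i^0$, $i\ge1$, depend on neither $z$ nor $\vartheta$. By diversity and induction on $i$, the variable $H_i^0$ has full support in $\R$ and $F_i^0\ne0$, for $i\le L-1$.

The limits of the first two quantities in \eqref{eq:nondeg}, and the limit just displayed, are affine in $\vartheta$. Since $\E Z=0$, their slopes are $\mathbb P(Z\in A)$, $1$, and a number not exceeding $-|F_{L-1}^0|^2<0$. Each limit thus vanishes for only one $\vartheta$, which proves the claim. We fix such $\vartheta$ and $\eta$, with $\eta\le1/(2M^2)$.

\paragraph*{Step 3: Test neurons and steering.}
A \emph{test neuron} in layer $i\le L-1$ starts at any $(u^0,v^0)\in\cU_i\times\cH_{i+1}$ and follows the signals of the MF limit without affecting them:
\begin{equation}\label{eq:test}
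\begin{aligned}
f^t(z)&=\varphi(\ip{u^t}{F_{i-1}^t(z)}),&\qquad g^t(z)&=\varphi'(\ip{u^t}{F_{i-1}^t(z)})\,\ip{v^t}{G_{i+1}^t(z)},\\
u^{t+1}&=u^t-\eta\,\E[r^tg^tF_{i-1}^t],& v^{t+1}&=v^t-\eta\,\E[r^tf^tG_{i+1}^t].
\end{aligned}
\end{equation}
The neuron $c\in\Omega_i$ is the test neuron started at $(u^0(c),v^0(c))$. Everything in \eqref{eq:test} is continuous in $(u^0,v^0)$, so diversity has two consequences.
\begin{enumerate}
\item[(T1)] The state at time $t$ of any test neuron lies in $\supp(u^t(C_i),v^t(C_i))$.
\item[(T2)] A linear relation among finitely many of the vectors $F_i^t(z)$ also holds for the numbers $f^t(z)$ of any test neuron. The same is true of $G_i^t(z)$ and $g^t(z)$.
\end{enumerate}

Fix $\beta\in\R$ with $\varphi(\beta)\ne0$ and $\varphi'(\beta)\ne0$. Let $\cI_t=\{(k,A):0\le k\le t,\ A\in\cA_k\}$.

\medskip\noindent\emph{Steering claim. Suppose that the vectors $G_2^k(A)$, $(k,A)\in\cI_{t-1}$, are linearly independent. For any $s<t$ and $m\in V_s$, there is a first-layer test neuron with $u^k=(\beta,0)$ for $k\le s$ and $u^k=(\beta,0)+m$ for $s<k\le t$.}

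\medskip
To see this, write $m=\sum_{A\in\cA_s}\lambda_Am^s(A)$. Along the desired path of $u$, the recursion gives $v^k=v^0+q^k$, where $q^k$ does not depend on $v^0$. By independence, we can choose $v^0$ so that
\begin{equation}\label{eq:steer}
\ip{v^0+q^k}{G_2^k(A)}=\begin{cases}-\lambda_A/(\eta\varphi'(\beta)),&k=s,\\0,&k\ne s,\end{cases}
\qquad (k,A)\in\cI_{t-1}.
\end{equation}
The desired path then solves \eqref{eq:test}. We say that this neuron receives the \emph{kick} $m$ at step $s$.

\paragraph*{Step 4: Independence of the signals.}
Call a family of vectors \emph{pairwise independent} if each subfamily of size at most two is linearly independent. We prove the following by induction on $t\le2p$.

\medskip\noindent\emph{The family $\{F_i^k(A)\}_{(k,A)\in\cI_t}$ is pairwise independent for $1\le i\le L-1$. The family $\{G_i^k(A)\}_{(k,A)\in\cI_t}$ is linearly independent for $2\le i\le L-1$.}

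\medskip
\emph{First layer.} For $t=0$ there is one index, and $F_1^0\ne0$. Let $t\ge1$. Since $L\ge3$, the induction hypothesis allows us to use the steering claim. Take distinct $(s,A),(s',A')\in\cI_t$ with $s\le s'$, and points $z\in A$, $z'\in A'$. With the kick zero, $(f^s(z),f^{s'}(z'))=(\varphi(\beta),\varphi(\beta))$. By (T2), it suffices to find another test neuron with $f^s(z)\ne f^{s'}(z')$. Note that $\varphi$ is injective near $\beta$.

If $s<s'$, let $m=\E[r^{s'-1}\bar Z]\in V_{s'-1}$ and give the kick $\lambda m$ at step $s'-1$. The two outputs are $\varphi(\beta)$ and $\varphi(\beta+\lambda\ip{m}{\bar z'})$. They differ for small $\lambda\ne0$, by the second relation in \eqref{eq:nondeg}.

If $s=s'$, then $z$ and $z'$ lie in different classes of $\cA_s$. So there are $k<s$ and $m\in V_k$ with $\ip{m}{\bar z}\ne\ip{m}{\bar z'}$. The kick $\lambda m$ at step $k$ separates the two outputs for small $\lambda\ne0$.

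\emph{Forward pass.} Let $2\le i\le L-1$, and suppose that the family in layer $i-1$ is pairwise independent. Given at most two indices and a sign for each, there is $u$ such that $\ip{u}{F_{i-1}^k(A)}$ is nonzero on all of $\cI_t$ and has the given signs at the given indices. Start a test neuron at $(\lambda u,0)$ and let $\lambda\to\infty$. For $k\le t$, both $v^k$ and $u^k-u^0$ stay bounded, so the outputs at the given indices tend to $\varphi_+$ or $\varphi_-$ according to the signs. Since $\varphi_+\ne\varphi_-$, no nontrivial linear relation holds for all choices of signs. By (T2), the family in layer $i$ is pairwise independent.

\emph{Backward pass.} We descend from $i=L-1$ to $i=2$. At each stage the vectors $G_{i+1}^k(A)$ are known to be nonzero, starting with $G_L=1$. Suppose that $\sum_{\cI_t}\alpha_{k,A}G_i^k(A)=0$ is a nontrivial relation, and choose $(s,A')$ with $\alpha_{s,A'}\ne0$ and $s$ maximal. By pairwise independence, there is $u$ orthogonal to $F_{i-1}^s(A')$ and to no other member of that family. Choose also $u'$ with $\ip{u'}{F_{i-1}^s(A')}=\beta$.

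Start a test neuron at $(u'+\lambda u,v)$ and let $\lambda\to\infty$. Because $\varphi'$ vanishes at infinity, we get $u^k-u^0\to0$ for $k\le s$, and $g^k(A)\to0$ for every index $(k,A)\ne(s,A')$ with $k\le s$. Moreover $v^s\to v+q$, where $q$ does not depend on $v$. Therefore
\[
\sum_{\cI_t}\alpha_{k,A}\,g^k(A)\to\alpha_{s,A'}\,\varphi'(\beta)\,\ip{v+q}{G_{i+1}^s(A')}.
\]
The limit is nonzero for a suitable $v$. This contradicts (T2) and completes the induction.

\paragraph*{Step 5: Diversity of the first layer.}
We first show that $S^{2p}=S_*$. Suppose that $S^t=S^{t+2}$ for some $t\le2p-2$. Then $\cA_t=\cA_{t+1}$, and for each class $A$ the vector \eqref{eq:component} lies in $S^t$ at both times $t$ and $t+1$. As $\hat y^{t+1}(A)\ne\hat y^t(A)$, both $\E[Z\one_A]$ and $\E[YZ\one_A]$ lie in $S^t$. Thus $\Gamma(S^t)\subseteq S^t$, and $S^t=S_*$ by \eqref{eq:least}. If there is no such $t$, then $\dim S^{2p}\ge p$, and again $S^{2p}=S_*$.

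For $A\in\cA(S_*)$ and $z\in A$, the vector $m^{2p}(A)$ lies in $\R\times S_*$. It therefore equals its own projection on that space, which is $\E[r^{2p}\one_A]\,(1,\Pi_*z)$. The scalar factor is nonzero by \eqref{eq:nondeg}. Since $\E Z=0$ and $S_*\subseteq\spn\cZ$, we obtain
\[
V_{2p}=\spn\{(1,\Pi_*z):z\in\cZ\}=\R\times S_* .
\]
By Step 4, a test neuron can receive any kick in $V_{2p}$ at step $2p$. Together with (T1) and Step 1, this gives $\supp(w_1(\tau,C_1))=\R\times S_*$.

\paragraph*{Step 6: Locked neurons.}
Let $\Sigma$ be the finite set of patterns $\sigma:\cZ\to\{\pm1\}$ for which some $m\in\R\times S_*$ satisfies $\sigma(z)\ip{m}{\bar z}>0$ for all $z$. It is closed under negation. A generic direction of $S_*$ orders the classes of $\cA(S_*)$ strictly, and the threshold patterns for this order span all functions of $\Pi_*z$. Hence
\[
h_*-\vartheta=\sum_{\sigma\in\Sigma}\alpha_\sigma\,\sigma
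\]
for some coefficients $\alpha_\sigma$. We shall choose sets $D_i^\sigma\subseteq\Omega_i$ of positive measure, one layer at a time. Given these, define
\begin{equation}\label{eq:readout}
e_i^\sigma=\frac1{\varphi_+-\varphi_-}\left(\frac{\one_{D_i^\sigma}}{P_i(D_i^\sigma)}-\frac{\one_{D_i^{-\sigma}}}{P_i(D_i^{-\sigma})}\right),\qquad a^*=\sum_{\sigma\in\Sigma}\alpha_\sigma e_{L-1}^\sigma .
\end{equation}
If $F_i^t(z,\cdot)=\varphi_{\sigma(z)}$ on $D_i^\sigma$ for every $\sigma$, then $\ip{e_i^\sigma}{F_i^t(z)}=\sigma(z)$.

\medskip
\emph{Case 1.} We first check that the layers $2\le i\le L-1$ retain full support. One step of \eqref{eq:test} has the form $(u,v)\mapsto(u,v)-\Psi(u,v)$. The map $\Psi=(\Psi_1,\Psi_2)$ is continuous, each component has values in a finite-dimensional space, and $|\Psi_1|\le K_0|v|$, $|\Psi_2|\le K_0$ for some $K_0$. Given $(u_*,v_*)$, the map $(u,v)\mapsto\Psi(u_*+u,v_*+v)$ preserves the product of the balls of radii $K_0(|v_*|+K_0)$ and $K_0$ in those two spaces. Brouwer's theorem gives a fixed point, and hence a preimage of $(u_*,v_*)$. Each step is thus surjective, and (T1) gives $\supp(u^\tau(C_i))=\cH_{i-1}$.

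Let $\varphi'$ vanish outside $[-\rho,\rho]$, and set
\begin{align*}
D_1^\sigma&=\{c:\ \sigma(z)\ip{u^\tau(c)}{\bar z}>\rho+2\ \text{ for all }z\in\cZ\},\\
D_i^\sigma&=\{c:\ |u^\tau(c)-(\rho+3)e_{i-1}^\sigma|<1/M\},\qquad 2\le i\le L-1.
\end{align*}
These sets have positive measure, by Step 5 and the previous paragraph. Suppose that at a time $t\ge\tau$ all their neurons have $u^t(c)=u^\tau(c)$. Since $|F_{i-1}^t(z)|\le M$ for $i\ge2$, induction on $i$ gives $\sigma(z)H_i^t(z,c)>\rho+2$ on $D_i^\sigma$. So $G_i^t(z,c)=0$ there, and $u^{t+1}(c)=u^t(c)$. By induction on $t$,
\begin{equation}\label{eq:lock1}
\vartheta+\ip{a^*}{F_{L-1}^t(z)}=h_*(z)\qquad\text{for all }t\ge\tau,\ z\in\cZ .
\end{equation}

\medskip
\emph{Case 2.} Here we lock neurons up to a large horizon $T$. The constants $K$ do not depend on $T$. From $\eta M^2\le1$ and $\hat y^t-\vartheta=r^t+h-\vartheta$, we get
\[
|a^{t+1}|^2\le|a^t|^2-\eta\E(r^t)^2-2\eta\E[r^t(h-\vartheta)]\le|a^t|^2+\eta\E(h-\vartheta)^2 .
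\]
So $|a^t|$ and $|r^t|$ are at most $K\sqrt T$ for $t\le T$. We also have
\[
|G_i^t(z)|\le K|w_{i+1}(t)|\,|G_{i+1}^t(z)|,\qquad |w_i(t+1)-w_i(t)|\le K\max_z|r^t(z)|\,|G_i^t(z)| .
\]
By descending induction on $i$, all these norms are at most $T^K$ for $t\le T$, and so is $|v^t(c)-v^0(c)|$ for every neuron.

Let $R=R_0\log T$, with $R_0$ a large constant. The exponential decay of $\varphi'$ then gives the following. If $|v^0(c)|\le T$, and if $\sigma(z)H_i^t(z,c)\ge R$ for all $z$ at some time $t\le T$, then
\begin{equation}\label{eq:slow}
|u^{t+1}(c)-u^t(c)|\le T^{-2},\qquad |F_i^t(z,c)-\varphi_{\sigma(z)}|\le T^{-1}.
\end{equation}
We shall take each $D_i^\sigma$ to be a single atom $c$ such that
\begin{equation}\label{eq:atom}
P_i(c)\ge\exp(-K(\log R)^K),\qquad \sigma(z)H_i^t(z,c)\ge R\quad\text{for }\tau\le t\le T,\ z\in\cZ .
\end{equation}

For $i=1$, choose $m\in\R\times S_*$ with $\sigma(z)\ip{m}{\bar z}\ge4$ for all $z$. Consider \eqref{eq:steer} with $s=2p$ and $t=\tau$, in which the $q^k$ do not depend on the kick. Let $v'$ solve it for the kick zero. Let $v''$ solve it for the kick $m$ with all $q^k$ replaced by $0$. Finitely supported functions are dense, so we can take $v'$ and $v''$ finitely supported.

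Consider a test neuron started within $\delta$ of $((\beta,0),v'+Rv'')$. As $v''$ is orthogonal to $G_2^k(A)$ for $k<2p$, the term $Rv''$ has no effect on $u^0,\dots,u^{2p}$. Hence, uniformly in $R$, the vector $v^{2p}-Rv''$ stays bounded and $u^{2p}\to(\beta,0)$ as $\delta\to0$. One more step gives $u^\tau=R(m+o_\delta(1))+O(1)$. Fix $\delta$ so small that $\sigma(z)\ip{u^\tau}{\bar z}\ge2R$ for all large $R$. Assumption \ref{as:2}, with $b=KR$, supplies an atom of the required mass with such an initial state. By \eqref{eq:slow}, its margin stays above $R$ until time $T$.

For $i\ge2$, we already know that $\ip{e_{i-1}^\sigma}{F_{i-1}^t(z)}=\sigma(z)+O(1/T)$ for $\tau\le t\le T$. Assumption \ref{as:2}, with $\log b=K(\log R)^K$, supplies an atom of the required mass whose initial state is within distance $1$ of $(4Re_{i-1}^\sigma,0)$. Since $|v^0|\le1$, we have $|u^\tau-u^0|\le K$. As long as $|u^t-u^\tau|\le1$, its margin is at least $4R(1-K/T)-K\ge R$. By \eqref{eq:slow}, this persists until time $T$.

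This proves \eqref{eq:atom}. Since $\exp(K(\log R)^K)=T^{o(1)}$, we conclude that
\begin{equation}\label{eq:lock2}
|a^*|\le T^{o(1)},\qquad \big|\vartheta+\ip{a^*}{F_{L-1}^t(z)}-h_*(z)\big|\le K/T\quad\text{for }\tau\le t\le T .
\end{equation}

\paragraph*{Step 7: Concluding.}
Put $r_*^t=\hat y^t-h_*$ and $\Delta^t=\vartheta+\ip{a^*}{F_{L-1}^t}-h_*$, so that $\ip{a^t-a^*}{F_{L-1}^t}=r_*^t-\Delta^t$. Since $F_{L-1}^t$ is a function of $\Pi_*z$, the last layer obeys $a^{t+1}=a^t-\eta\E[r_*^tF_{L-1}^t]$. Using $\eta M^2\le1/2$, we find
\begin{align*}
|a^{t+1}-a^*|^2&\le|a^t-a^*|^2-2\eta\E[r_*^t(r_*^t-\Delta^t)]+\tfrac\eta2\E(r_*^t)^2\\
&\le|a^t-a^*|^2-\eta\E(r_*^t)^2+2\eta\E(\Delta^t)^2 .
\end{align*}
Summing and applying \eqref{eq:excess},
\[
\sum_{t=\tau}^T\big(\risk(W(t))-\risk_*\big)\le\frac{|a^\tau-a^*|^2}{\eta}+2\sum_{t=\tau}^T\E(\Delta^t)^2 .
\]
In Case 1, the right side does not depend on $T$, by \eqref{eq:lock1}. In Case 2, it is at most $T^{o(1)}$, by \eqref{eq:lock2}. Finally, the global optimum is $\E(Y-h)^2=\risk_*-\E(h-h_*)^2$, which gives the last assertion. \qed

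\subsection{The hypercube and an admissible embedding}\label{sec:examples}

\begin{proof}[Proof of Corollary \ref{cor:cube}]
For $I\subseteq[p]$ and $j\notin I$, we have $\E[Z_j\mid Z_I]=0$ and
\[
\E[YZ_j\mid Z_I]=\sum_{U:\,U\setminus I=\{j\}}\hat h(U)\prod_{k\in U\cap I}Z_k .
\]
So $\Gamma(\R^I)\subseteq\R^I$ for closed $I$, and \eqref{eq:least} gives $S_*\subseteq\R^{I_*}$.

For the converse, let $I$ be the set of indices whose unit vectors lie in $S_*$. It suffices to show that $I$ is closed. The event $\{Z_I=(1,\dots,1)\}$ is a union of classes of $\cA(S_*)$. Hence $S_*$ contains the vector $b$ with $b_j=0$ for $j\in I$ and $b_j=\sum_{U\setminus I=\{j\}}\hat h(U)$ for $j\notin I$.

Suppose that $I$ is not closed. The hypothesis on the coefficients shows that some $b_j$ is nonzero, and that $\ip{b}{z}$ determines $z_j$ for such $j$. Then $Z_j$ is a function of $\Pi_*Z$, so the $j$-th unit vector $\E[Z_jZ]$ lies in $\Gamma(S_*)=S_*$. This contradicts $j\notin I$. Thus $S_*=\R^{I_*}$ and $h_*=\E[Y\mid Z_{I_*}]$, and Parseval's identity gives the excess risk.
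\end{proof}

We now construct an embedding that satisfies Assumptions \ref{as:1} and \ref{as:2}. Let $\Omega_0$ and $\Omega_L$ each consist of one atom, of level $0$. For $1\le i\le L-1$, define the atoms of level $\ell\ge1$ in $\Omega_i$ by recursion on $\ell$. They are the triples $c=(\ell,u_c,v_c)$, where $u_c$ and $v_c$ are functions on $\Omega_{i-1}$ and $\Omega_{i+1}$, each supported on at most $\ell$ atoms of level less than $\sqrt\ell$, with values in $\ell^{-1}\mathbb Z\cap[-2^{\sqrt\ell},2^{\sqrt\ell}]$. Level $\ell$ has total mass $2^{-\ell}$, shared equally among its atoms. Set
\[
w_1^0(c)=u_c,\qquad w_i^0(c',c)=u_c(c')+v_{c'}(c)\quad(2\le i\le L-1),\qquad w_L^0(c,1)=v_c .
\]
All moments are finite, because $\sum_\ell2^{-\ell+q\sqrt\ell}<\infty$ for every $q$. For an atom $c$ of level $\ell$, the pair $(u^0(c),v^0(c))$ differs from $(u_c,v_c)$ only on levels $k>\ell$, and by at most $2^{\sqrt k}$ on level $k$. The $L^2$ distance between the two pairs therefore tends to zero as $\ell\to\infty$, uniformly in $c$.

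Let $N_\ell$ be the largest number of atoms of level at most $\ell$ in any layer. Then $\log N_\ell\le K\ell(\log N_{\lfloor\sqrt\ell\rfloor}+\sqrt\ell)$, so $\log N_\ell\le K\ell^3$. Given $(u,v)$ as in Assumption \ref{as:2}, its atoms have level at most $\log_2b$. Take $\ell=\lceil K(\log b)^2\rceil$ with $K=K(k,\delta)$ large, and round $(u,v)$ to the grid. This yields an atom of level $\ell$ within distance $\delta$, of mass at least $2^{-\ell}/N_\ell\ge\exp(-K(\log b)^6)$. So Assumption \ref{as:2} holds. Diversity follows, since finitely supported functions are dense.

\section{Connection to large-width neural networks}\label{sec:finite}

We return to the network of Section \ref{sec:setup}. In the next theorem, the constants and the time in part (a) do not depend on $d$, on $O$, or on the law of $\Xi$. Write $n=\min_{i<L}n_i$ and $\nu=\max_z\operatorname{Var}(Y\mid Z=z)$.

\begin{thm}\label{thm:finite}
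\begin{enumerate}
\item[(a)] In either case of Theorem \ref{thm:main}, for every $\epsilon>0$ there are $t$ and $C$ such that
\[
\E\,|\risk(\mathbf W(t))-\risk_*|\le\epsilon
\]
whenever $n\ge C$, $\kappa\le1/C$, and $B_s\ge Cd$ for all $s<t$.
\item[(b)] Assume only the regularity part of Assumption \ref{as:1}. For any $\vartheta$, $\eta$ and $t$ there is $C$ such that, for all widths, all $\kappa$, and all batch sizes $B_s\ge B$,
\[
\E\,\risk(\mathbf W(t))\ge\risk_*-C\big(\kappa d^{-1/2}+B^{-1/2}\big).
\]
\item[(c)] In Case 1 of Theorem \ref{thm:main}, suppose that $h=h_*$. For every $\delta>0$ there is $C$ such that the following holds for all $T,B\ge1$. If $n\ge C$, if $\kappa^2+d/B_t\le1/(C\log(1+TB))$ for $t<\tau$, and if $B_t=B$ for $t\ge\tau$, then with probability at least $1-\delta$,
\[
\frac1T\sum_{t=\tau}^{\tau+T-1}\big(\risk(\mathbf W(t))-\risk_*\big)\le C\Big(\frac1T+\frac\nu B\Big).
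\]
\end{enumerate}
\end{thm}

By (a) and (b), a bounded number of steps with batches of size $\Theta(d)$ brings the network arbitrarily close to the global optimum, uniformly in $d$, if and only if $h=h_*$. In (c), the widths do not depend on the accuracy. Excess risk $\epsilon$ then costs $O(d\log(1/\epsilon)+\epsilon^{-2})$ samples in general, and $O(d\log(1/\epsilon)+\epsilon^{-1})$ samples when $\nu=0$.

The proof uses two lemmas. In both, $J_i$ is uniform on $[n_i]$ and $(X,Y)$ is a fresh sample, all independent of each other and of the training. We put $C_i=C_i(J_i)$ and view $\R^{1+p}$ as a subspace of $\R^{1+d}$. The norm $\|\cdot\|_q$, for $2\le q<\infty$, is taken over all the randomness. We use three standard facts.

First, an average of $N$ conditionally i.i.d.\ copies of a Hilbert-valued variable $U$ differs from its conditional mean by at most $K_qN^{-1/2}\|U\|_q$ in $L^q$. This is the Marcinkiewicz--Zygmund inequality. Second, for a deterministic vector $w$ and a scalar variable $U$,
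\begin{equation}\label{eq:X}
\|\ip{w}{X}\|_q\le K_q|w|,\qquad |\E[UX]|\le K\|U\|_2 .
\end{equation}
Third, $\|QX\|_q\le K_q\sqrt k$ for an orthogonal projection $Q$ of rank $k$, which follows from \eqref{eq:X}.

\begin{lem}\label{lem:coupling}
Fix $t$. Along any sequence of networks with $n\to\infty$, $\kappa\to0$, and $d/B_s\to0$ for $s<t$, the differences
\[
\mathbf w_1(t,J_1)-w_1(t,C_1),\qquad \mathbf w_i(t,J_{i-1},J_i)-w_i(t,C_{i-1},C_i),\qquad \hat{\mathbf y}^t(X)-\hat y^t(Z)
\]
tend to zero in every $L^q$.
\end{lem}

\begin{proof}
Say that a network variable \emph{matches} an MF variable if their difference tends to zero in every $L^q$. MF variables have fixed laws with finite moments, so matching is preserved by products and by Lipschitz maps. It is also preserved when we average the network variable over $J_i$ and integrate the MF variable over $P_i$. Indeed, averaging contracts $L^q$, and the average of the MF variable over $C_i(1),\dots,C_i(n_i)$ is within $O(n^{-1/2})$ of its integral.

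The weights match at time $0$. Suppose that they match at time $s$. By \eqref{eq:X}, $\mathbf H_1^s(X,J_1)$ matches $H_1^s(Z,C_1)$. By the rules above, so do all forward and backward variables, and the output.

For $s<t$, replacing $\hat\E_s$ by $\E_{X,Y}$ in the update costs $O(B_s^{-1/2})$ in the layers $i\ge2$, and $O(\sqrt{d/B_s})$ in the first layer. After this replacement, the updates for $i\ge2$ match those in \eqref{eq:MF}. For $i=1$, the second bound in \eqref{eq:X}, applied conditionally, lets us replace $(\hat{\mathbf y}^s-Y)\mathbf G_1^s$ by $(\hat y^s-Y)G_1^s$. The latter is independent of the centered vector $\Xi$, so we obtain the update in \eqref{eq:MF}. Thus the weights match at time $s+1$.
\end{proof}

\begin{lem}\label{lem:confine}
Let $Q$ be the orthogonal projection of $\R^{1+d}$ either onto the coordinates of $\Xi$, or onto the orthogonal complement of $S_*$ in $\R^p$. Let $k$ be its rank. If $B_s\ge B$ for $s<t$, then for all widths and all $\kappa$,
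\[
\|Q\mathbf w_1(t,J_1)\|_q+\|\hat{\mathbf y}^t(X)-\hat{\mathbf y}^t(X-QX)\|_q\le K_{t,q}\,\omega,\qquad \omega=\sqrt k\,\big(\kappa d^{-1/2}+B^{-1/2}\big).
\]
\end{lem}

\begin{proof}
The functions $\varphi$, $\varphi'$ and the label $Y$ are bounded. By induction and H\"older's inequality, the weights $\mathbf w_i$ for $i\ge2$, the signals $\mathbf G_i$, and the output have bounded moments at each fixed time. These bounds do not involve the first-layer weights or the inputs.

We show by induction that $\|Q\mathbf w_1(s,J_1)\|_q=O(\omega)$ for every $q$. This is clear for $s=0$. Assume it at time $s$, and put $X'=X-QX$. By \eqref{eq:X}, the values of $\mathbf H_1^s$ at $X$ and $X'$ differ by $O(\omega)$ in every $L^q$. Since $\varphi$ and $\varphi'$ are Lipschitz, the same holds for the output and for
\[
U(x)=(\hat{\mathbf y}^s(x)-Y)\,\mathbf G_1^s(x,J_1).
\]
The increment of $Q\mathbf w_1$ is within $O(\sqrt{k/B})$ of $-\eta\E_{X,Y}[U(X)QX]$. By \eqref{eq:X}, it is therefore within $O(\omega)$ of $-\eta\E_{X,Y}[U(X')QX]$.

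This last expectation vanishes. For the first choice of $Q$, the vector $QX$ is centered and independent of $(X',Y)$. For the second, condition on $\Xi$. Then $U(X')$ has the form $f_1(\Pi_*Z)+Yf_2(\Pi_*Z)$, so $\E_{Z,Y}[U(X')Z]\in\Gamma(S_*)=S_*$. This completes the induction, which also gives the bound on the output.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:finite}]
(a) By Theorem \ref{thm:main}, some $t$ satisfies $0\le\risk(W(t))-\risk_*\le\epsilon/2$. If no $C$ worked for this $t$, there would be a sequence of networks contradicting Lemma \ref{lem:coupling}.

\medskip
(b) Take the second choice of $Q$ in Lemma \ref{lem:confine}, so that $k\le p$ and $X-QX=(1,\Pi_*Z,\Xi)$. Every function of $X-QX$ has risk at least $\risk_*$. The claim follows from the lemma, the moment bound on the output, and the Cauchy--Schwarz inequality.

\medskip
(c) Call the $TB$ inputs used at steps $\tau,\dots,\tau+T-1$ the \emph{late inputs}, and write $\mathbf a^t=\mathbf w_L(t,\cdot,1)$. We first construct finite analogues of the sets in Case 1 of Step 6:
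\begin{align*}
\mathbf D_1^\sigma&=\{j:\ C_1(j)\in D_1^\sigma,\ \ \sigma(z)\ip{\mathbf w_1(\tau,j)}{x}>\rho\ \text{ for all late inputs }x=(1,z,\xi)\},\\
\mathbf D_i^\sigma&=\{j:\ C_i(j)\in D_i^\sigma,\ \ |\mathbf w_i(\tau,\cdot,j)-(\rho+3)\mathbf e_{i-1}^\sigma|<2/M\}.
\end{align*}
Here $\mathbf e_i^\sigma$ and $\mathbf a^*$ are given by \eqref{eq:readout}, with the sets $\mathbf D_i^\sigma$ and the uniform measures. If all these sets are nonempty, the induction of Step 6 shows that their neurons are saturated on all late inputs and keep their incoming weights. Hence
\begin{equation}\label{eq:lock3}
\vartheta+\ip{\mathbf a^*}{\mathbf F_{L-1}^t(x)}=h(z)\qquad\text{for all late inputs $x$ and all }\tau\le t<\tau+T .
\end{equation}
Let $\mathcal E$ be the event that the sets are nonempty, that $|\mathbf a^*|\le|a^*|+1$, and that $|\mathbf a^\tau|\le|a^\tau|+1$.

We claim that $\mathbb P(\mathcal E)\ge1-\delta/3$ if $C$ is large. It suffices to show that $\mathbb P(\mathcal E)\to1$ along any sequence that satisfies the hypotheses with $C\to\infty$. Let $\mathbf w^\Xi$ be the part of $\mathbf w_1(\tau,J_1)$ along the coordinates of $\Xi$. By Lemma \ref{lem:confine}, $|\mathbf w^\Xi|^2\log(1+TB)\to0$ in probability. Given $\mathbf w^\Xi$, the probability that some late input has $|\ip{\mathbf w^\Xi}{\xi}|>1$ is at most $2TB\exp(-1/(2|\mathbf w^\Xi|^2))$, which thus tends to zero in probability. Combined with Lemma \ref{lem:coupling} and the margin $\rho+2$ in $D_1^\sigma$, this proves the case $i=1$ of
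\begin{equation}\label{eq:sets}
\mathbb P\big(C_i\in D_i^\sigma,\ J_i\notin\mathbf D_i^\sigma\big)\to0\qquad\text{for all }\sigma\in\Sigma .
\end{equation}
If \eqref{eq:sets} holds for $i$, the law of large numbers shows that the sets $\mathbf D_i^\sigma$ are nonempty with probability tending to one, and that $|\mathbf e_i^\sigma-e_i^\sigma(C_i(\cdot))|\to0$ in probability. For $i\le L-2$, Lemma \ref{lem:coupling} and the law of large numbers then give
\[
|\mathbf w_{i+1}(\tau,\cdot,J_{i+1})-(\rho+3)\mathbf e_i^\sigma|-|u^\tau(C_{i+1})-(\rho+3)e_i^\sigma|\to0
\]
in probability, which is enough for \eqref{eq:sets} in layer $i+1$. In the last hidden layer we obtain $|\mathbf a^*|\to|a^*|$, and Lemma \ref{lem:coupling} gives $|\mathbf a^\tau|\to|a^\tau|$. The claim follows.

Now put $\mathbf r^t=\hat{\mathbf y}^t-h$ and $\gamma=y-h(z)$, so that $\mathbf a^{t+1}=\mathbf a^t-\eta\hat\E_t[(\mathbf r^t-\gamma)\mathbf F_{L-1}^t]$. Let $\ell_t=\hat\E_t(\mathbf r^t)^2$ and
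\[
N_t=2\big(\hat\E_t[\gamma\mathbf r^t]\big)^2/\ell_t+M^{-2}\big|\hat\E_t[\gamma\mathbf F_{L-1}^t]\big|^2,
\]
with $0/0=0$. Given the past and the inputs of batch $t$, the values of $\gamma$ are independent and centered. Hence $\E N_t\le3\nu/B$. On $\mathcal E$, we use \eqref{eq:lock3} and $\eta M^2\le1/2$ to get
\begin{align*}
|\mathbf a^{t+1}-\mathbf a^*|^2&\le|\mathbf a^t-\mathbf a^*|^2-\eta\ell_t+2\eta\hat\E_t[\gamma\mathbf r^t]+\eta M^{-2}\big|\hat\E_t[\gamma\mathbf F_{L-1}^t]\big|^2\\
&\le|\mathbf a^t-\mathbf a^*|^2-\tfrac\eta2\ell_t+\eta N_t .
\end{align*}
This inequality holds pathwise, so the dependence of $\mathbf a^*$ on the late inputs is harmless. We sum it over $\tau\le t<\tau+T$ and apply Markov's inequality to $\sum_tN_t$. With probability at least $1-2\delta/3$,
\begin{equation}\label{eq:good}
\sum_t\ell_t\le\Lambda\quad\text{and}\quad\max_t|\mathbf a^t|^2\le\Lambda,\qquad\text{where }\Lambda=K_\delta(1+T\nu/B)\ge1 .
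\end{equation}

It remains to pass to the population risk. Let $I_t$ be the indicator of the event that $\sum_{\tau\le s<t}\ell_s\le\Lambda$ and $|\mathbf a^t|^2\le\Lambda$. It is determined before batch $t$ is drawn. We always have $\ell_t\le K(1+|\mathbf a^t|^2)$. By considering the last $t$ with $I_t=1$, we see that $\sum_tI_t\ell_t\le K\Lambda$ surely. The conditional mean of $\ell_t$ given the past is $\risk(\mathbf W(t))-\risk_*\ge0$, and therefore
\[
\E\sum_tI_t\big(\risk(\mathbf W(t))-\risk_*\big)\le K\Lambda .
\]
On the event \eqref{eq:good}, all $I_t$ equal one. A last application of Markov's inequality proves (c).
\end{proof}

\begin{thebibliography}{DKLPS24}

\bibitem[ABM22]{ABM22}
E.~Abbe, E.~Boix-Adser\`a, and T.~Misiakiewicz, \emph{The merged-staircase property: a necessary and nearly sufficient condition for SGD learning of sparse functions on two-layer neural networks}, Conference on Learning Theory, 2022. arXiv:2202.08658.

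\bibitem[ABM23]{ABM23}
E.~Abbe, E.~Boix-Adser\`a, and T.~Misiakiewicz, \emph{SGD learning on neural networks: leap complexity and saddle-to-saddle dynamics}, Conference on Learning Theory, 2023. arXiv:2302.11055.

\bibitem[BKLW24]{BKLW24}
A.~Braun, M.~Kohler, S.~Langer, and H.~Walk, \emph{Convergence rates for shallow neural networks learned by gradient descent}, Bernoulli \textbf{30} (2024).

\bibitem[CB18]{CB18}
L.~Chizat and F.~Bach, \emph{On the global convergence of gradient descent for over-parameterized models using optimal transport}, Advances in Neural Information Processing Systems, 2018.

\bibitem[CG24]{CG24}
Z.~Chen and R.~Ge, \emph{Mean-field analysis for learning subspace-sparse polynomials with Gaussian input}, arXiv:2402.08948 (2024).

\bibitem[CLW96]{CLW96}
N.~Cesa-Bianchi, P.~M. Long, and M.~K. Warmuth, \emph{Worst-case quadratic loss bounds for prediction using linear functions and gradient descent}, IEEE Transactions on Neural Networks \textbf{7} (1996).

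\bibitem[CVB22]{CVB22}
Z.~Chen, E.~Vanden-Eijnden, and J.~Bruna, \emph{On feature learning in neural networks with global convergence guarantees}, arXiv:2204.10782 (2022).

\bibitem[CYZG25]{CYZG25}
Z.~Chen, G.~Yang, Q.~Zhao, and Q.~Gu, \emph{Global convergence and rich feature learning in $L$-layer infinite-width neural networks under $\mu$P parametrization}, arXiv:2503.09565 (2025).

\bibitem[Dan26]{Dan26}
A.~Daniely, \emph{Deep networks learn deep hierarchical models}, arXiv:2601.00455 (2026).

\bibitem[DKLPS24]{DKLPS24}
Y.~Dandi, F.~Krzakala, B.~Loureiro, L.~Pesce, and L.~Stephan, \emph{How two-layer neural networks learn, one (giant) step at a time}, Journal of Machine Learning Research \textbf{25} (2024).

\bibitem[Gla24]{Gla24}
M.~Glasgow, \emph{SGD finds then tunes features in two-layer neural networks with near-optimal sample complexity: a case study in the XOR problem}, International Conference on Learning Representations, 2024. arXiv:2309.15111.

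\bibitem[JMS24]{JMS24}
N.~Joshi, T.~Misiakiewicz, and N.~Srebro, \emph{On the complexity of learning sparse functions with statistical and gradient queries}, arXiv:2407.05622 (2024).

\bibitem[MMN18]{MMN18}
S.~Mei, A.~Montanari, and P.-M. Nguyen, \emph{A mean field view of the landscape of two-layer neural networks}, Proceedings of the National Academy of Sciences \textbf{115} (2018), E7665--E7671.

\bibitem[NP23]{NP23}
P.-M. Nguyen and H.~T. Pham, \emph{A rigorous framework for the mean field limit of multilayer neural networks}, Mathematical Statistics and Learning \textbf{6} (2023), 201--357.

\bibitem[PN20]{PN20}
H.~T. Pham and P.-M. Nguyen, \emph{A note on the global convergence of multilayer neural networks in the mean field regime}, arXiv preprint, June 2020.

\bibitem[PPP26]{PPP26}
R.~Petit, C.~Poon, and G.~Peyr\'e, \emph{On the global convergence of gradient flow for wide shallow models beyond homogeneous nonlinearities}, arXiv:2605.10775 (2026).

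\end{thebibliography}

\end{document}
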